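# How often does the parallel Gauss–Seidel method need its correction step?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parallel Gauss–Seidel method of Yang, Wang and Xu updates the $m$ blocks of a separable convex program in pairs and corrects the result after every sweep. We ask how many sweeps can be made between two corrections. Suppose that a saddle point exists, $m\ge4$ is even, and the proximal matrices are positive definite and at least $(\rho-1)\beta A_i^TA_i$, where $\rho\ge m$. Then one projection correction every $N\le4\pi\rho-19$ sweeps gives convergence, with an ergodic rate inversely proportional to the total number of sweeps. In the worst case this period is optimal up to an additive constant: for each $N\ge4\pi\rho+8$, the sweeps have an orbit of period $N$ on some strongly convex quadratic program. If the correction uses the average of the sweeps instead of the last one, every $N\le(\rho-\frac12)^2$ is allowed, and the order $\rho^2$ is optimal for the projection step. The results extend to two or more groups of any common size.

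## 1. Introduction

We study the convex program

$$\min\Big\{\sum_{i=1}^m\theta_i(x_i)\ \Big|\ \sum_{i=1}^mA_ix_i=b,\ x_i\in X_i\Big\},\tag{1}$$

with closed proper convex functions $\theta_i$ on $\mathbb R^{n_i}$, closed convex sets $X_i$, and matrices $A_i\in\mathbb R^{l\times n_i}$. For a penalty $\beta>0$, its augmented Lagrangian is

$$L_\beta(x_1,\dots,x_m;\lambda)=\sum_i\theta_i(x_i)-\lambda^T\Big(\sum_iA_ix_i-b\Big)+\frac\beta2\Big\|\sum_iA_ix_i-b\Big\|^2 .$$

The alternating direction method of multipliers (ADMM) minimizes $L_\beta$ in one block after another and then updates $\lambda$. It can fail for three blocks [4], even when the last matrix is the identity [15]. One remedy is to change the information that each block reads, as in the proximal Jacobi method [5], the block-wise ADMM [10] and the hybrid method of Y. Xu [16]. Another is to treat the sweep as a prediction and correct it [8, 9]. General theories for steps with a nonsymmetric preconditioner likewise add a projection [2, 6] or a momentum term [11]. All these corrections are made at every iteration.

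Yang, Wang and Xu [17] arrange the blocks in pairs. The pairs work simultaneously, and the two blocks of a pair are updated in order. They prove convergence with a correction after each sweep. They also report that the method is faster without the correction, and leave its convergence open.

We ask what lies between correcting always and correcting never. Their sweep is a natural place to ask this. The proximal weight $\rho$ is of order $m$ because the groups run in parallel, whereas the nonsymmetry comes only from within a group. One sweep therefore leaves very little to correct.

Consider $p\ge2$ groups of $q\ge2$ blocks, and put

$$t=\frac{\cot(\pi/(2q))}{2\rho-1}.\tag{2}$$

For pairs, $1/t=2\rho-1$. We assume that a saddle point exists and that the proximal matrices satisfy $Q_i\succ0$ and $Q_i\succeq(\rho-1)\beta A_i^TA_i$ with $\rho\ge m$. We make $N$ uncorrected sweeps, followed by one correction, and prove the following.

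1. If the correction uses the last sweep, the method converges for $N\le2\pi/t-12$ (Theorem 3.5). For every $N\ge2\pi/t+14$, it fails on some problem, whatever correction matrix and step length are used (Theorem 4.2).
2. If the correction uses the average of the sweeps, the method converges for $N\le1/(4t^2)$ (Theorem 3.5). With the projection step length, every convex combination of sweeps whose mean index is at least $27/t^2$ fails on some problem (Theorem 4.3).

In both convergent cases the ergodic rate is $O(1/n)$ after $n$ sweeps, with a constant independent of $N$. To our knowledge, the admissible correction period has not been determined before for a multi-block ADMM.

Several ingredients are borrowed. Inner iterations followed by one outer step occur in Lookahead methods [12, 18]. Summing the inequalities of several steps is the idea behind the transportation formula of [3]. Lemma 2.2 adapts the Fourier proof of the isoperimetric inequality for polygons [14], and Lemma 3.2 uses the cyclic monotonicity of subdifferentials [13]. Rotating cycles were used as counterexamples for the heavy-ball method in [7].

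## 2. Notations and preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\|v\|_P^2=v^TPv$. Let $x=(x_1,\dots,x_m)$ and $A=(A_1,\dots,A_m)$. Let $\theta(x)=\sum_i\theta_i(x_i)$ if all $x_i\in X_i$, and $\theta(x)=+\infty$ otherwise. For $w=(x,\lambda)$ and $w'=(x',\lambda')$ in $\mathcal W=\operatorname{dom}\theta\times\mathbb R^l$, define

$$\Gamma(w',w)=\theta(x')-\theta(x)-\lambda^T(Ax'-b)+\lambda'^T(Ax-b).$$

This gap function is convex in $w'$, and $\Gamma(w',w)=-\Gamma(w,w')$. The set of saddle points is

$$\mathcal W^*=\{w^*\in\mathcal W:\ \Gamma(w,w^*)\ge0\ \text{ for all }w\in\mathcal W\}.$$

**Assumption 1.** $\mathcal W^*$ is nonempty.

**Assumption 2.** The $m=pq$ blocks form $p\ge2$ groups of $q\ge2$ consecutive indices. The matrices $Q_i$ are symmetric positive definite, and $Q_i\succeq(\rho-1)\beta A_i^TA_i$ for a number $\rho\ge m$.

For $q=2$, the sufficient condition in [17] corresponds to the slightly larger range $\rho>m-\frac12$. The experiments in [17, Section 4.2.2] use $\rho=m$.

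Write $j\to i$ if $j<i$ and the two indices belong to the same group. Define the block matrix $M$ by

$$M_{ii}=Q_i,\qquad M_{ij}=0\ \text{ if }j\to i,\qquad M_{ij}=-\beta A_i^TA_j\ \text{ otherwise}.$$

Set

$$S=\tfrac12(M+M^T),\qquad K=\tfrac12(M-M^T),\qquad B=S+\beta A^TA,$$

$$G=\operatorname{diag}(M,I/\beta),\qquad H=\operatorname{diag}(S,I/\beta),\qquad r(x)=\sqrt\beta\,(Ax-b).$$

For $q=2$, $G$ is the correction matrix of [17]. We also write $\kappa=\cot(\pi/(2q))$, and note that $\kappa\le\min\{2q/\pi,\ q-1\}$.

**Lemma 2.1.** *Under Assumption 2, $t\le1/6$, $S\succ0$, and for all $u,v$,*

$$|u^TKv|\le t\,\|u\|_B\|v\|_B,\qquad |u^TKv|\le\sqrt t\,\|u\|_S\|v\|_S.\tag{3}$$

*Proof.* We have $2\rho-1\ge4q-1\ge6\kappa$. The last inequality follows from $\kappa\le2q/\pi$ for $q\ge6$, and by evaluation for $q=2,\dots,5$. Hence $t\le1/6$.

Let $L$ be the $m\times m$ matrix with $L_{ij}=1$ if $j\to i$ and $L_{ij}=0$ otherwise. With $\hat A=\sqrt\beta\operatorname{diag}(A_i)$,

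$$M=\operatorname{diag}\big(Q_i-(\rho-1)\beta A_i^TA_i\big)+\hat A^T\big((\rho I+L-\mathbf 1\mathbf 1^T)\otimes I\big)\hat A,$$

and the first term is positive semidefinite. Let $S_0$ and $K_0$ be the symmetric and skew parts of $\rho I+L-\mathbf 1\mathbf 1^T$. The vector $\mathbf 1$ is an eigenvector of $S_0$ with eigenvalue $\rho-m+\frac{q-1}2\ge\frac{q-1}2$. The other eigenvalues are at least $\rho-\frac12$. Thus $u^TSu=0$ forces $\hat Au=0$, and then $\sum_i\|u_i\|_{Q_i}^2=0$. So $S\succ0$.

Each $q\times q$ diagonal block of $K_0$ has the eigenvectors $(\xi^{-j})_{j=1}^q$, where $\xi^q=-1$, with eigenvalues $\frac12(1+\xi)/(1-\xi)$. Therefore $\|K_0\|=\kappa/2=t(\rho-\frac12)$. Since $S_0+\mathbf 1\mathbf 1^T\succeq(\rho-\frac12)I$, the first inequality in (3) follows.

By skew symmetry, $|y^TK_0y'|$ is at most $\|K_0\|$ times the area of the parallelogram spanned by $y$ and $y'$. A linear map multiplies areas by at most the product of its two largest singular values. Hence

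$$\|S_0^{-1/2}K_0S_0^{-1/2}\|^2\le\frac{\|K_0\|^2}{\frac{q-1}2(\rho-\frac12)}=\frac{t\kappa}{q-1}\le t,$$

which gives the second inequality. □

The next lemma bounds the signed area that $K$ assigns to a closed polygon.

**Lemma 2.2.** *Let Assumption 2 hold, and let $y^0,y^1,\dots,y^n=y^0$ be primal vectors. Put $v^j=y^{j-1}-y^j$ and $\Omega=2\sum_{i<j}(v^i)^TKv^j$. For every $c>0$ and every $y$, with sums over $j=1,\dots,n$,*

$$|\Omega|\le\frac{tn}{\pi}\sum\|v^j\|_S^2+\frac c2\sum\|r(y^j)-r(y^{j-1})\|^2+\frac{2t^2}c\sum\|r(y^j)\|^2,$$

$$|\Omega|\le\sum\|v^j\|_S^2+t^2\sum\|y^j-y\|_S^2+2t\sum\|r(y^j)\|^2 .$$

*Proof.* Since the polygon is closed, $\Omega=2\sum_j(y^{j-1})^TKy^j$. Let $\hat y_k$ and $\hat r_k$ be the unitary discrete Fourier coefficients of $(y^j)$ and $(r(y^j))$, and let $\dagger$ denote the conjugate transpose. Then $\Omega=2\sum_ke^{2\pi\mathrm ik/n}\hat y_k^\dagger K\hat y_k$.

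The number $\hat y_k^\dagger K\hat y_k$ is purely imaginary. By (3), its modulus is at most $t\|\hat y_k\|_B^2$. Taking real parts gives

$$|\Omega|\le\sum_{k=1}^{n-1}2t\Big|\sin\frac{2\pi k}n\Big|\,\big(\|\hat y_k\|_S^2+\|\hat r_k\|^2\big).$$

Taking consecutive differences multiplies the norm of the $k$th coefficient by $\epsilon_k=2\sin(\pi k/n)$. The weight $2t|\sin(2\pi k/n)|$ equals $t|\cot(\pi k/n)|\epsilon_k^2$ and is at most $2t\epsilon_k$. It is therefore bounded by each of

$$\frac{tn}\pi\epsilon_k^2,\qquad\frac c2\epsilon_k^2+\frac{2t^2}c,\qquad\epsilon_k^2+t^2,\qquad2t .$$

Apply the first bound to $\hat y_k$ and the second to $\hat r_k$. Parseval's identity gives the first assertion. The last two bounds give the second assertion in the same way. □

## 3. Algorithm and main results

Assumptions 1 and 2 hold throughout this section.

### 3.1. The proposed algorithm

One *sweep* maps $w=(x,\lambda)$ to $\mathcal P(w)=(x^+,\lambda^+)$, where

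$$\begin{aligned}x_i^+=\arg\min_{u\in X_i}\Big\{&\theta_i(u)-\lambda^TA_iu+\frac12\|u-x_i\|_{Q_i}^2\\&+\frac\beta2\Big\|A_iu+\sum_{j\to i}A_jx_j^++\sum_{j\ne i,\ j\not\to i}A_jx_j-b\Big\|^2\Big\},\end{aligned}$$

and $\lambda^+=\lambda-\beta(Ax^+-b)$. The map $\mathcal P$ is composed of proximal and affine maps, so it is continuous. It is characterized by

$$A^T\lambda^++M(x-x^+)\in\partial\theta(x^+),\qquad\lambda-\lambda^+=\sqrt\beta\,r(x^+).\tag{4}$$

For a starting point $w^0$, let $w^j=(x^j,\lambda^j)=\mathcal P^j(w^0)$ and

$$\phi_N(w^0)=\sum_{j=1}^N(w^0-w^j)^TG(w^{j-1}-w^j).$$

**Algorithm 1.**

**Step 1 (Initialization).** Choose $\omega^0$, an integer $N\ge1$, and weights $\mu_1,\dots,\mu_N\ge0$ with sum one. Set $k=0$.

**Step 2 (Prediction).** Compute $w^{k,j}=\mathcal P^j(\omega^k)$ for $j=1,\dots,N$. Put

$$\tilde\omega^k=\sum_j\mu_jw^{k,j},\qquad\varphi_k=\sum_j\mu_j\phi_j(\omega^k).$$

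**Step 3.** If $w^{k,1}=\omega^k$, stop.

**Step 4 (Correction).** Set

$$\omega^{k+1}=\omega^k-\alpha_kG(\omega^k-\tilde\omega^k),\qquad\alpha_k=\frac{\max\{\varphi_k,0\}}{\|G(\omega^k-\tilde\omega^k)\|^2},$$

with $\alpha_k=0$ if the denominator vanishes. Increase $k$ and return to Step 2.

The *last-point version* has $\mu_N=1$. The *averaged version* has $\mu_j=1/N$. We call $\bar N=\sum_jj\mu_j$ the *mean index*.

**Remark 1.** For $q=2$ and $N=1$, this is the method of [17], with the step length normalized to give the projection onto a separating half-space. The matrix $M+\beta A^TA$ is block diagonal with respect to the groups. Each group can therefore accumulate its own part of $\varphi_k$, and the rest depends only on the constraint residuals. The parts need to be collected only once per correction.

**Remark 2.** With $w^{N+1}$ read as $w^0$, we have $\phi_N=\sum_{j=0}^N(w^j-w^{j+1})^TGw^j$. By Asplund's theorem [1], this sum is nonnegative for arbitrary points exactly when the numerical range of $G$ lies in the sector $|\arg z|\le\pi/(N+1)$. For $q=2$, $A_i=I$ and $Q_i=(m-1)\beta I$, the half-angle of that range is $\arctan(1/\sqrt{2m-1})$. This criterion therefore stops at about $\pi\sqrt{2m}$ sweeps. To reach about $4\pi m$, we use the multiplier update and the convexity of $\theta$.

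### 3.2. Convergence analysis

The four lemmas below concern one run $w^0,w^1,\dots$ of uncorrected sweeps. We abbreviate $\phi_N(w^0)$ to $\phi_N$.

**Lemma 3.1.** *For all $w\in\mathcal W$ and $N\ge1$,*

$$\sum_{j=1}^N\Gamma(w^j,w)\le(w^0-w)^TG(w^0-w^N)-\phi_N .$$

*Every fixed point of $\mathcal P$ belongs to $\mathcal W^*$.*

*Proof.* The subgradient inequality and (4) give

$$\Gamma(w^j,w)\le(w^j-w)^TG(w^{j-1}-w^j).\tag{5}$$

Write $w^j-w=(w^0-w)-(w^0-w^j)$ and sum over $j$. If $w^1=w^0$, then (5) says that $\Gamma(w,w^1)\ge0$ for all $w\in\mathcal W$. □

The main task is to show that $\phi_N$ is positive. For $N\ge2$, put

$$d^j=x^{j-1}-x^j,\qquad r^j=r(x^j),\qquad u=x^1-x^N,\qquad E=\sum_{j=1}^Nr^j,$$

$$\sigma=\|d^1\|_S,\qquad\tau=\|u\|_S,\qquad\Delta_j=\|x^0-x^j\|_S,$$

$$D=\sum_{j=2}^N\|d^j\|_S^2,\qquad R=\sum_{j=1}^N\|r^j\|^2,\qquad\Omega=2\sum_{2\le i<j\le N}(d^i)^TKd^j,$$

$$V=\|r^1-r^N\|^2+\sum_{j=2}^N\|r^j-r^{j-1}\|^2 .$$

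Note that $\|w^0-w^N\|_H^2=\Delta_N^2+\|E\|^2$.

**Lemma 3.2.** *For $N\ge2$ and $c>0$,*

$$2\phi_N=2\sigma^2+\tau^2+2(d^1)^TMu+\|E\|^2+D+R+\Omega,\tag{6}$$

$$D+\tfrac12V\le R+u^TMd^1-E^Tr^N,\tag{7}$$

$$\|r^N\|^2\le\frac{\sigma^2+D+R}N+tD,\tag{8}$$

$$|\Omega|\le\frac{t(N+4)}\pi\Big(D+\frac{\tau^2}5\Big)+\frac c2V+\frac{6t^2}cR,\tag{9}$$

$$|\Omega|\le D+\frac{\tau^2}5+t^2\Big(2\sigma^2+2\Delta_N^2+\sum_{j=1}^N\Delta_j^2\Big)+6tR.\tag{10}$$

*Proof.* By (4), $\phi_N=\sum_{i\le j}\big((d^i)^TMd^j+(r^i)^Tr^j\big)$. Separating the terms that contain $d^1$ gives (6).

For (7), let $g^j=A^T\lambda^j+Md^j\in\partial\theta(x^j)$. Add the inequalities

$$\theta(x^{j-1})\ge\theta(x^j)+(g^j)^Td^j\quad(2\le j\le N),\qquad\theta(x^N)\ge\theta(x^1)-(g^1)^Tu.$$

This gives $\sum_{j=2}^N(g^j-g^1)^Td^j\le0$. Substituting $\lambda^j-\lambda^1=-\sqrt\beta\sum_{i=2}^jr^i$ and $\sqrt\beta Ad^j=r^{j-1}-r^j$, we obtain

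$$D-u^TMd^1\le\sum_{i=2}^N(r^i)^T(r^{i-1}-r^N)=R-\tfrac12V-E^Tr^N .$$

For (8), let $\delta^j=w^{j-1}-w^j$. Adding two instances of (5) gives $(\delta^{j+1})^TG(\delta^j-\delta^{j+1})\ge0$. By (3),

$$\begin{aligned}\|\delta^j\|_H^2-\|\delta^{j+1}\|_H^2&\ge\|\delta^j-\delta^{j+1}\|_H^2-2(d^{j+1})^TK(d^j-d^{j+1})\\&\ge-t\|d^{j+1}\|_S^2 .\end{aligned}$$

Hence $\|r^N\|^2\le\|\delta^N\|_H^2\le\|\delta^j\|_H^2+tD$ for $1\le j\le N$. Averaging over $j$ gives (8).

Finally, close the path $x^1,\dots,x^N$ by five equal edges along the segment from $x^N$ to $x^1$. The resulting polygon has $N+4$ vertices. The new edges do not change $\Omega$, because $u^TKu=0$. The squared $S$-lengths of all edges sum to $D+\tau^2/5$, and the squared differences of $r$ sum to at most $V$.

By convexity, the four new vertices contribute at most $2\|r^1\|^2+2\|r^N\|^2\le2R$ to the sum of $\|r(\cdot)\|^2$. They contribute at most $2\sigma^2+2\Delta_N^2$ to the sum of $\|\cdot-x^0\|_S^2$. Lemma 2.2 with $y=x^0$ now gives (9) and (10). □

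These estimates explain the constant $2\pi$. Apart from boundary terms, (6) has the gain $D+R$, which is at least $2D$ by (7). By (9), the loss is at most about $(tN/\pi)D$.

**Lemma 3.3.** *If $1\le N\le2\pi/t-12$, then*

$$\phi_N\ge\frac1{34}\|w^0-w^N\|_H^2,\qquad\phi_N\ge\frac1{34N^2}\|w^0-w^1\|_H^2 .$$

*Proof.* Since $\phi_1=\|w^0-w^1\|_H^2$, we may assume $N\ge2$. Take

$$c=1-\frac1{3N}-12t^2\in[\tfrac12,1).$$

Combine (6), (9) and $c$ times (7). As $t(N+4)/\pi\le2$, we get

$$\begin{aligned}2\phi_N\ge{}&2\sigma^2+\tfrac35\tau^2+(d^1)^T\big((2-c)S+(2+c)K\big)u+\|E\|^2+cE^Tr^N\\&+\Big(1+c-\frac{t(N+4)}\pi\Big)D+\Big(1-c-\frac{6t^2}c\Big)R .\end{aligned}$$

The matrix $S^{-1/2}KS^{-1/2}$ is skew and has norm at most $\sqrt t$. Moreover,

$$(2-c)^2+(2+c)^2t\le\tfrac{79}{24}<\big(\tfrac{11}6\big)^2 .$$

The third term is therefore at least $-\frac{11}6\sigma\tau$.

Next use $\|E\|^2+cE^Tr^N\ge\frac14\|E\|^2-\frac{c^2}3\|r^N\|^2$, followed by (8). The coefficient of $\sigma^2$ remains at least $\frac{11}6$. The coefficient of $R$ becomes

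$$1-c-\frac{6t^2}c-\frac{c^2}{3N}\ge\frac{1-c^2}{3N}\ge\frac1{9N^2}.$$

The coefficient of $D$ is at least $2-f(N)$, where

$$f(N)=\frac{t(N+4)}\pi+\frac2{3N}+12t^2+\frac t3 .$$

The function $f$ is convex, and $f(2)<2$. At $N_1=2\pi/t-12\ge4/t$, we have

$$f(N_1)\le2-\frac{8t}\pi+\frac t6+2t+\frac t3<2.$$

So the coefficient of $D$ is nonnegative throughout our range. Consequently,

$$2\phi_N\ge\tfrac{11}6(\sigma^2-\sigma\tau)+\tfrac35\tau^2+\tfrac14\|E\|^2+\frac R{9N^2}\ge\frac{(\sigma+\tau)^2}{17}+\tfrac14\|E\|^2+\frac R{9N^2}.$$

The last step holds because $(\frac{11}6+\frac2{17})^2<4(\frac{11}6-\frac1{17})(\frac35-\frac1{17})$. Both assertions follow, since $\Delta_N\le\sigma+\tau$ and $\|w^0-w^1\|_H^2\le\sigma^2+R$. □

For longer runs a single $\phi_j$ can be negative, but their sum stays nonnegative up to $N$ of order $t^{-2}$.

**Lemma 3.4.** *If $1\le N\le1/(4t^2)$, then*

$$\sum_{j=1}^N\phi_j\ge\frac1{34}\sum_{j=1}^N\|w^0-w^j\|_H^2 .$$

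*Proof.* If $6\le1/t\le20$, then $1/(4t^2)\le2\pi/t-12$, and Lemma 3.3 applies to each term.

Let $t<1/20$, and use Lemma 3.2 with $j\ge2$ in place of $N$. By (3),

$$2\sigma^2+\tau^2+2(d^1)^TMu=\sigma^2+\Delta_j^2+2(d^1)^TK(x^0-x^j)\ge\tfrac12\sigma^2+(1-2t)\Delta_j^2 .$$

Insert this and (10) into (6), and use $\tau^2\le2\sigma^2+2\Delta_j^2$. The coefficients $\frac1{10}-2t^2$ of $\sigma^2$ and $1-6t$ of $R$ are positive. Also, $\frac35-2t-2t^2\ge0.49$. Hence

$$2\phi_j\ge0.49\,\|w^0-w^j\|_H^2-t^2\sum_{i=1}^N\Delta_i^2 .$$

This holds for $j=1$ as well. Summing over $j$ and using $Nt^2\le\frac14$ gives $2\sum_j\phi_j\ge0.24\sum_j\|w^0-w^j\|_H^2$. □

We can now prove convergence. The constant

$$\underline\alpha=\frac1{34}\min_{v\ne0}\frac{\|v\|_H^2}{\|Gv\|^2}>0$$

does not depend on $N$. It is $1/34$ of the usual lower bound for the step length at $N=1$.

**Theorem 3.5.** *Let Assumptions 1 and 2 hold. Run either the last-point version of Algorithm 1 with $N\le2\pi/t-12$, or the averaged version with $N\le1/(4t^2)$. Then the algorithm stops at a point of $\mathcal W^*$, or the following statements hold.*

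1. *We have $\alpha_k\ge\underline\alpha$ and $\varphi_k>0$. For all $\omega^*\in\mathcal W^*$,*
$$\|\omega^{k+1}-\omega^*\|^2\le\|\omega^k-\omega^*\|^2-\alpha_k\varphi_k .$$
2. *The points $\omega^k$ and $w^{k,j}$ converge, as $k\to\infty$, to the same point of $\mathcal W^*$.*
3. *After $kN$ sweeps, the weighted average*
$$\hat w_k=\Big(\bar N\sum_{i<k}\alpha_i\Big)^{-1}\sum_{i<k}\alpha_i\sum_{j=1}^N\mu_j\sum_{n=1}^jw^{i,n}$$
*satisfies*
$$\Gamma(\hat w_k,w)\le\frac{\|\omega^0-w\|^2}{\underline\alpha\,kN}\qquad\text{for all }w\in\mathcal W .$$

*Proof.* If the algorithm stops, Lemma 3.1 applies. Otherwise, Lemma 3.3, or Lemma 3.4 with Jensen's inequality, gives

$$\varphi_k\ge\frac1{34}\|\omega^k-\tilde\omega^k\|_H^2,\qquad\varphi_k\ge\frac1{34N^2}\|\omega^k-\mathcal P(\omega^k)\|_H^2>0.\tag{11}$$

Put $\Gamma_k(w)=\sum_j\mu_j\sum_{n\le j}\Gamma(w^{k,n},w)$. By Lemma 3.1,

$$(\omega^k-w)^TG(\omega^k-\tilde\omega^k)\ge\varphi_k+\Gamma_k(w).$$

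For $w\in\mathcal W^*$ the right side is positive, so $\tilde\omega^k\ne\omega^k$. Then (11) gives $\alpha_k\ge\underline\alpha$. Expanding the square in Step 4 yields

$$\|\omega^{k+1}-w\|^2\le\|\omega^k-w\|^2-\alpha_k\varphi_k-2\alpha_k\Gamma_k(w).\tag{12}$$

Taking $w=\omega^*$ proves statement 1.

It follows that $(\omega^k)$ is bounded and $\varphi_k\to0$. By (11) and the continuity of $\mathcal P$, any cluster point $\omega^\infty$ is a fixed point of $\mathcal P$, and hence lies in $\mathcal W^*$. The distance $\|\omega^k-\omega^\infty\|$ is nonincreasing and tends to zero along a subsequence. Thus $\omega^k\to\omega^\infty$, and $w^{k,j}\to\omega^\infty$ by continuity.

Finally, summing (12) gives $2\sum_{i<k}\alpha_i\Gamma_i(w)\le\|\omega^0-w\|^2$. Statement 3 follows from the convexity of $\Gamma(\cdot,w)$ and $2\bar N\ge N$. □

## 4. Examples showing sharpness

Fix $p,q\ge2$, $\rho\ge pq$ and $\beta>0$. Our examples have

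$$X_i=\mathbb R^{2q+4},\qquad A_i=I,\qquad b=0,\qquad Q_i=(\rho-1)\beta I,\tag{13}$$

and each $\theta_i$ is a positive definite quadratic form. Both assumptions hold, and $\mathcal W^*=\{0\}$.

Multiplying $\theta$ and $\lambda$ by $\beta$ turns an example with penalty $1$ into one with penalty $\beta$, and multiplies each $\phi_j$ by $\beta$. We therefore take $\beta=1$ in the proofs. We identify $\mathbb R^{2q+4}$ with $\mathbb C^{q+2}$.

### 4.1. Periodic orbits

For $j=1,\dots,q$, define

$$\zeta_j=\rho+\sum_{n=1}^{j-1}e^{\mathrm i\pi n/q},\qquad\eta_j=\rho\zeta_j+\sum_{n<j}\zeta_n,\qquad Z=\sum_{j=1}^q\zeta_j,\qquad\vartheta=\arg Z .$$

Summing geometric series gives

$$Z=q\Big(\rho-\frac12\Big)+\frac1{2\sin^2(\pi/(2q))}+\frac{\mathrm iq\kappa}2 .$$

Hence

$$6\le\frac1t\le\cot\vartheta=\frac1t+\frac2{q\sin(\pi/q)}\le\frac1t+1.\tag{14}$$

We have $\rho\le\operatorname{Re}\zeta_j\le\rho+q/2$ and $0\le\operatorname{Im}\zeta_j\le\kappa\le\rho/3$. In particular, $|Z|\ge q\rho$. Together with $\kappa\le2q/\pi$ and $\operatorname{Im}Z\le|Z|/6$, this gives

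$$0\le\operatorname{Re}\eta_j-\rho^2\le\tfrac32|Z|,\qquad0\le\operatorname{Im}\eta_j\le|Z|.\tag{15}$$

**Lemma 4.1.** *Let $0<\psi<\vartheta$ and $s=1-e^{-\mathrm i\psi}$, and suppose that $\sin(\vartheta-\psi)\ge|s|^2$. Then there are positive definite quadratic forms $\theta_i$ and a point $\omega\ne0$ such that, with the data (13),*

$$\mathcal P^n(\omega)=e^{\mathrm in\psi}\omega\qquad(n\ge0).$$

*Proof.* Index the blocks by their group $k$ and their position $j$. Let $\xi=e^{2\pi\mathrm i/p}$, and let $\mathbf e_j$ be the $j$th unit vector of $\mathbb C^q$. For real numbers $\nu$ and $a_j$ to be chosen, set

$$x_{k,j}=\big(\bar\zeta_j,\ \nu\xi^ke^{-\mathrm i\pi j/q},\ a_j\xi^k\mathbf e_j\big).$$

Since $p\ge2$, the residual is $r=\sum x_{k,j}=(p\bar Z,0,0)$. Put $\lambda=-r/s$ and $\omega=(x,\lambda)$.

The points $w^n=e^{\mathrm in\psi}\omega$ satisfy $w^{n-1}-w^n=-sw^n$, so the second condition in (4) holds. The first holds if $\theta_{k,j}(v)=\frac12v^\dagger P_{k,j}v$, where $P_{k,j}$ is Hermitian positive definite and maps $x_{k,j}$ to

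$$g_{k,j}=\lambda-s(Mx)_{k,j}=(s-s^{-1})r-s\Big(\rho x_{k,j}+\sum_{n<j}x_{k,n}\Big).$$

Such a matrix exists whenever $x_{k,j}^\dagger g_{k,j}$ is real and positive. Omitting the indices, we may take

$$P=\frac{gg^\dagger}{x^\dagger g}+I-\frac{xx^\dagger}{\|x\|^2}.$$

Direct calculation gives

$$x_{k,j}^\dagger g_{k,j}=s(W_j-\rho a_j^2),\qquad W_j=\zeta_j\big(p\bar Z(1-s^{-2})-\bar\eta_j-\nu^2\big).\tag{16}$$

It remains to make these numbers positive.

Write $p\bar Z(1-s^{-2})=U-\mathrm iY$. Since $-s^{-2}=e^{\mathrm i\psi}/|s|^2$,

$$U=p|Z|\Big(\cos\vartheta+\frac{\cos(\vartheta-\psi)}{|s|^2}\Big),\qquad Y=p|Z|\Big(\sin\vartheta+\frac{\sin(\vartheta-\psi)}{|s|^2}\Big).$$

By hypothesis, $Y\ge p|Z|\ge2|Z|$. By (14), $U\ge Y/t$. Thus $U\ge6Y$ and $U\ge m\rho/t\ge2\rho^2$. We may therefore choose

$$\nu^2=U-\rho^2-\tfrac32|Z|-\tfrac1{10}Y>0 .$$

Then $W_j=\zeta_j(U_j-\mathrm iY_j)$, where by (15)

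$$\tfrac1{10}Y\le U_j\le\tfrac1{10}Y+\tfrac32|Z|,\qquad Y-|Z|\le Y_j\le Y .$$

Using $0\le\operatorname{Im}\zeta_j\le\frac13\operatorname{Re}\zeta_j$, we obtain

$$-\operatorname{Im}W_j\ge\big(\tfrac{29}{30}Y-\tfrac32|Z|\big)\operatorname{Re}\zeta_j>0\tag{17}$$

and

$$\operatorname{Re}W_j\ge\tfrac1{10}Y\operatorname{Re}\zeta_j\ge-\tfrac1{10}\operatorname{Im}W_j .$$

Put $h_j=-2\tan(\psi/2)\operatorname{Im}W_j>0$. Since $1/s=\frac12-\frac{\mathrm i}2\cot(\psi/2)$ and $\tan(\psi/2)\le\frac1{12}$,

$$W_j-h_j/s=\operatorname{Re}W_j-h_j/2\ge0 .$$

Choose $a_j$ so that $\rho a_j^2$ equals this number. Then (16) gives $x_{k,j}^\dagger g_{k,j}=h_j>0$. □

**Theorem 4.2.** *For every integer $N\ge2\pi/t+14$, there is a strongly convex quadratic program with the data (13) on which $\mathcal P$ has an orbit of minimal period $N$. Started on this orbit, every iteration*

$$\omega^{k+1}=\omega^k-C_k\big(\omega^k-\mathcal P^N(\omega^k)\big),$$

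*with arbitrary and possibly adaptive matrices $C_k$, stays at a point outside $\mathcal W^*$.*

*Proof.* Let $\psi=2\pi/N$. Then $1/\psi\ge1/t+2.2$ and $\psi\le1/8$. By (14),

$$\cot\psi\ge\frac1\psi-\frac\psi2\ge\cot\vartheta+1.1 .$$

Thus $\psi<\vartheta$, and

$$\sin(\vartheta-\psi)=\sin\vartheta\sin\psi\,(\cot\psi-\cot\vartheta)\ge1.1\cos^2(\psi/2)\,|s|^2\ge|s|^2 .$$

Lemma 4.1 gives an orbit of minimal period $N$. On it, $\omega-\mathcal P^N(\omega)=0$. □

In particular, no fixed $\rho\ge m$ makes the uncorrected method of [17], with multiplier step $\beta$, converge on all problems. For the full Gauss–Seidel sweep, numerical evidence of such behaviour appears in [16].

### 4.2. The limit of averaging

The next example concerns the step length prescribed in Algorithm 1. Unlike Theorem 4.2, it does not exclude other step-length rules.

**Theorem 4.3.** *There are a strongly convex quadratic program with the data (13) and a point $\omega\notin\mathcal W^*$ with the following property. For all $N$ and all weights with $\bar N\ge27/t^2$, Algorithm 1 started at $\omega$ has $\omega^k=\omega$ for every $k$. In particular, the averaged version fails for $N\ge54/t^2$.*

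*Proof.* Take $\psi=\vartheta/2$. Then

$$\frac{\sin(\vartheta-\psi)}{|s|^2}=\frac12\cot\frac\vartheta4\ge2\cot\vartheta\ge12,$$

so Lemma 4.1 applies. In its proof, $Y\ge\frac12p|Z|\cot(\vartheta/4)\ge24|Z|$. Put $h=p\sum_jh_j$. By (17),

$$h\ge2\tan\frac\vartheta4\cdot0.9\,Y\,p\operatorname{Re}Z\ge0.9\,p^2|Z|^2\cos\vartheta\ge0.88\,\|r\|^2 .$$

Let $\gamma=\omega^\dagger G\omega=x^\dagger Mx+\|r\|^2/|s|^2$. Summing the identities $x_{k,j}^\dagger g_{k,j}=h_j$ gives

$$h=-\|r\|^2/s-s\,x^\dagger Mx.$$

Therefore

$$\operatorname{Re}(-s\gamma)=h,\qquad|\gamma|\le\frac h{|s|}+\frac{2\|r\|^2}{|s|^2}.$$

By (14), $|s|^{-2}\le4/\sin^2\vartheta\le50/(9t^2)$. Together with $t\le1/6$, these estimates give $|\gamma|\le13.1\,h/t^2$. Along the orbit,

$$\phi_n(\omega)=\operatorname{Re}\big((1-e^{\mathrm in\psi})\gamma\big)-n\operatorname{Re}(-s\gamma)\le h\Big(\frac{26.2}{t^2}-n\Big).$$

Hence $\varphi_0\le h(26.2/t^2-\bar N)<0$. The step length is zero, and the same happens at every iteration. □

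Table 1 evaluates the proved bounds for pairs with $\rho=m$.

**Table 1.** Number $N$ of sweeps per correction for $q=2$ and $\rho=m$.

| $m$ | Last point: converges for $N\le$ | Last point: can fail for each $N\ge$ | Averaged: converges for $N\le$ |
|---|---|---|---|
| 4 | 31 | 58 | 12 |
| 10 | 107 | 134 | 90 |
| 100 | 1238 | 1265 | 9900 |
| 1000 | 12548 | 12575 | 999000 |

## 5. Conclusion

Under Assumptions 1 and 2, the correction of the parallel Gauss–Seidel method cannot be dropped in general, but it is needed only rarely. When it uses the last sweep, the longest period that is safe for all problems is

$$2\pi(2\rho-1)\tan\frac\pi{2q}+O(1),$$

with an absolute constant in the error term. When it uses the average of the sweeps and the projection step length, the longest safe period has the order of the square of this number. In both cases the $O(1/n)$ ergodic rate in the total number of sweeps is kept. We have not determined the sharp constant for the averaged version.
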